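\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}
\newcommand{\eps}{\varepsilon}
\newcommand{\NN}{\mathbb N}
\newcommand{\FF}{\mathbb F}
\newcommand{\bj}{{\bm j}}
\newcommand{\bn}{{\bm n}}
\newcommand{\bb}{{\bm b}}
\newcommand{\bg}{{\bm\gamma}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\wal}{wal}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\supp}{supp}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\title{Sharp Generalization Rates for Training\\ on Polynomial Lattices and Digital Nets}
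\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well a surrogate, such as a deep neural network, generalizes from a single Quasi-Monte Carlo training set of $N$ points when surrogate and target have mixed smoothness $s$. Quadrature arguments give the $L^2$ rate $N^{-s/2}$, and for rank-1 lattices no better rate is possible.

We prove that for almost all polynomial lattices, interlaced or not, the exact rate is $N^{-s+1/4+o(1)}$. For derivatives in $L^p$ and errors in $L^q$ the exact exponent is $s-\max\{1/(2p),1/p-1/q\}$. In particular, these point sets have the best possible exponent in the uniform norm. All digital nets of sufficiently high order come arbitrarily close to these exponents, and the dependence of our bounds on the training error is sharp.

In weighted spaces, almost all digital nets attain the $L^2$ rate independently of the input dimension.
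\end{abstract}

\section{Introduction}

Uncertainty quantification, design and control for PDEs call for many evaluations of a \emph{data-to-observable map} $g\colon Y=[0,1]^d\to\mathbb R$. Each evaluation costs one PDE solve. One therefore fits a \emph{surrogate}, for instance a deep neural network (DNN) $\phi_\theta$, to the values of $g$ on a \emph{training set} $P$ of $N$ points. The \emph{training error} $\cE_T$, the root mean square of $g-\phi_\theta$ on $P$, can be computed. The quantity that matters is the \emph{generalization error} $\cE_G=\|g-\phi_\theta\|_{L^2(Y)}$.

Low-discrepancy training sets were analyzed by Mishra and Rusch \cite{MR}. Longo, Mishra, Rusch and Schwab \cite{LMRS} proposed \emph{higher-order Quasi-Monte Carlo} (QMC) points, namely interlaced polynomial lattices (IPL) and extrapolated polynomial lattices (EPL). They treat $\cE_T^2$ as a quadrature for $\cE_G^2$. With $s$ mixed derivatives and a rule of order $s$, this gives
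\begin{equation}\label{eq:old}
|\cE_G^2-\cE_T^2|\le CN^{-s},\qquad\text{hence}\qquad \cE_G\le\cE_T+C^{1/2}N^{-s/2}.
\end{equation}
They also obtain a gap $|\cE_G-\cE_T|$ of order $N^{-s}$, but with a constant inversely proportional to the best approximation error of a fixed architecture \cite[Section 3.3]{LMRS}. When the network grows so that $\cE_G$ tends to zero, only the rate $s/2$ remains. The same square root appears in later work on lattice-based training \cite{KKNS}.

For rank-1 lattices the loss is real. Byrenheid, K\"ammerer, Ullrich and Volkmer \cite{BKUV} proved that no algorithm using one such lattice beats $N^{-s/2}$. The exponent $s$ has been reached by changing the design. Examples are sparse grids \cite{BG}, random points \cite{KU}, multiple or multiply shifted lattices \cite{Kam,DD}, medians over many randomized digital nets \cite{YWP}, and sparse grids corrected by nets \cite{KNU,Dung}. Approximation from a single digital net was studied in \cite{DKK,BDK}, but for $d\ge2$ we know of no earlier bound with an exponent above $s/2$. Indeed, every digital net confuses two Walsh functions of frequency $O(\sqrt N)$, just as a lattice confuses two Fourier modes. This suggests that the training sets of \cite{LMRS} face the same barrier.

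We show that they do not. Walsh functions jump, and a continuous function cannot concentrate its spectrum on the aliased frequencies of a good net. Our \emph{contributions} are as follows.
\begin{itemize}
\item We introduce a condition on digital nets, \emph{admissibility}. It holds for every net of sufficiently high order and for almost all IPL point sets of any order $\alpha\ge1$. It can also be enforced component by component. For admissible nets we prove (Theorem \ref{thm:main})
\begin{equation}\label{eq:new}
\cE_G\le CN^\eps\Big(\frac{M}{\sqrt N}\Big)^{1/2}\big(\cE_T+M^{-s}\|g-\phi_\theta\|_{s,2}\big),\qquad \sqrt N\le M\le N,
\end{equation}
where $\|\cdot\|_{s,2}$ is the mixed Sobolev norm. The choice $M=\sqrt N$ corresponds to \eqref{eq:old}, and $M=N$ gives the rate $N^{-s+1/4+\eps}$. No assumption on the architecture is needed.
\item We show that \eqref{eq:new} is \emph{sharp} for every $M$ (Theorem \ref{thm:lower}). For derivatives in $L^p$ and errors in $L^q$, the exact exponent of almost all IPL point sets is
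\begin{equation}\label{eq:theta}
s-\vartheta,\qquad \vartheta:=\max\Big\{\frac1{2p},\ \frac1p-\frac1q\Big\}
\end{equation}
(Theorem \ref{thm:exact}). If $q\ge2p$ or $p=\infty$, no point set has a larger exponent.
\item In weighted spaces, \eqref{eq:new} holds for almost all digital nets with a constant that is \emph{independent of the dimension} (Theorem \ref{thm:weighted}).
\item Almost all EPL training sets of order $\alpha\ge2$ have $L^2$ exponent at least $s-2^{-\alpha-1}$ (Theorem \ref{thm:epl}). Thus EPL points are strictly better for training than typical IPL points, although the two have the same quadrature rate.
\end{itemize}

Section \ref{sec:2} describes the training sets. The upper bounds are proved in Section \ref{sec:3} and the lower bounds in Section \ref{sec:4}. Section \ref{sec:5} discusses the scope of the results.

\section{Deep learning on digital nets}\label{sec:2}

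\subsection{Function spaces and loss functions}

Throughout, $d\ge2$, $N=2^m$, $1\le p,q\le\infty$, and $s>1/p$ is an integer. We write $\|\cdot\|_p$ for the norm of $L^p(Y)$ and put
\[
\|f\|_{P,p}:=\Big(\frac1N\sum_{y\in P}|f(y)|^p\Big)^{1/p},
\]
with the maximum if $p=\infty$. Thus $\cE_G=\|g-\phi_\theta\|_2$ and $\cE_T=\|g-\phi_\theta\|_{P,2}$. The mixed Sobolev space $W^s_p\subset C(Y)$ has the norm
\[
\|f\|_{s,p}:=\max_{\nu\in\{0,\dots,s\}^d}\|\partial^\nu f\|_p .
\]
No periodicity is assumed. Every DNN with a smooth activation belongs to $W_p^s$.

Let $f=\sum_{u\subseteq\{1,\dots,d\}}f_u$ be the ANOVA decomposition: $f_u$ depends only on the variables in $u$ and has mean zero in each of them. Given positive weights $\bg=(\gamma_u)$, put
\[
|f|_{u,p}:=\max_{\nu\in\{1,\dots,s\}^u}\|\partial^\nu f_u\|_p\le\|f\|_{s,p},
\qquad
\|f\|_{s,\bg}^2:=\sum_u\gamma_u^{-2}|f|_{u,2}^2 .
\]

\subsection{Digital nets and polynomial lattices}

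We work in base $2$ and refer to \cite{DP} for background. Functions on $Y$ are regarded as functions of the binary digits $y_{i,a}$, $a\ge1$, of the coordinates $y_i$. They are then defined on the compact group $(\FF_2^{\NN})^d$, whose Haar measure corresponds to Lebesgue measure.

A \emph{shape} is a vector $\bj\in\NN_0^d$, and $|\bj|=\sum_ij_i$ is its \emph{level}. A \emph{box} of shape $\bj$ is obtained by fixing the first $j_i$ digits of $y_i$ for every $i$. A \emph{step function} of shape $\bj$ is constant on each such box.

For a \emph{frequency} $k\in\NN_0^d$ write $k_i=\sum_{a\ge1}\kappa_{i,a}2^{a-1}$, and call $\kappa_{i,a}\in\{0,1\}$ the digit at \emph{position} $a$. Digitwise addition is denoted by $\oplus$. The Walsh functions are $\wal_k(y)=(-1)^{\sum\kappa_{i,a}y_{i,a}}$. Let $\mu(k_i)$ be the largest position of a nonzero digit, with $\mu(0)=0$. The shape of $k$ is $\mu(k)=(\mu(k_i))_i$, and $\lev k:=|\mu(k)|$. The set $K_\bj:=\{k:\mu(k)\le\bj\}$ is a group of order $2^{|\bj|}$.

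The orthogonal projection onto the Walsh functions of shape $\bj$ is
\[
\Delta_\bj=\bigotimes_i(E_{j_i}-E_{j_i-1}),
\]
where $E_j$ averages over dyadic intervals of length $2^{-j}$ and $E_{-1}=0$. Its norm on $L^p$ is at most $2^d$.

A \emph{digital net} $P$ with generating matrices $C_i\in\FF_2^{\NN\times m}$ is the multiset of the $N$ points with digit sequences $(C_1n,\dots,C_dn)$, $n\in\FF_2^m$. At the point with index $n$ we have $\wal_k=(-1)^{h(k)\cdot n}$, where $h(k):=\sum_iC_i^\top(\kappa_{i,a})_a$. The \emph{dual net} is $P^\perp:=\ker h$. For an absolutely convergent Walsh series $Z$, Parseval's identity on $\FF_2^m$ reads
\begin{equation}\label{eq:parseval}
\|Z\|_{P,2}^2=\sum_{z\in\FF_2^m}\Big|\sum_{h(k)=z}\hat Z(k)\Big|^2 .
\end{equation}
The net has \emph{strength} $m'$ if $P^\perp$ contains no nonzero frequency of level at most $m'$. Equivalently, each box of level $a\le m'$ contains exactly $N2^{-a}$ points. A $(t,m,d)$-net is a net of strength $m-t$. For a step function $Z$ of shape $\bj$, a net of strength $m'$ and an integer $0\le a\le\min\{|\bj|,m'\}$, we have
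\begin{equation}\label{eq:step}
\|Z\|_{P,p}\le2^{(|\bj|-a)/p}\|Z\|_p,\qquad \|Z\|_q\le2^{|\bj|(1/p-1/q)_+}\|Z\|_p .
\end{equation}

\begin{definition}[Higher-order net \cite{Dick}]
Let $\mu_\alpha(k)$ be the sum, over all $i$, of the $\alpha$ largest positions of nonzero digits of $k_i$ (of all such positions if there are fewer). A digital net is an \emph{order $\alpha$ $(t,m,d)$-net} if $\mu_\alpha(k)>\alpha m-t$ for all $k\in P^\perp\setminus\{0\}$.
\end{definition}

Interlacing Sobol' or Niederreiter points gives explicit nets of this kind for all $\alpha$, $d$ and $m$, with $t$ independent of $m$ \cite{Dick}.

\begin{definition}[IPL point set \cite{DKLNS}]
Let $\alpha\ge1$, let $\mathfrak p\in\FF_2[x]$ be irreducible of degree $m$, and let $\mathfrak q=(\mathfrak q_{i,\tau})_{i\le d,\,\tau\le\alpha}$ be a \emph{generating vector} of polynomials of degree less than $m$. The points are indexed by the polynomials $n$ of degree less than $m$. For $1\le a\le m$, digit $\alpha(a-1)+\tau$ of coordinate $i$ is the coefficient of $x^{-a}$ in $n\mathfrak q_{i,\tau}/\mathfrak p$. All later digits vanish. For $\alpha=1$ this is a classical polynomial lattice.
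\end{definition}

The dual net of an IPL point set is described by \cite[Chapter 10]{DP}:
\begin{equation}\label{eq:dual}
k\in P^\perp\iff\sum_{i,\tau}\Big(\sum_{a=1}^m\kappa_{i,\alpha(a-1)+\tau}\,x^{a-1}\Big)\mathfrak q_{i,\tau}\equiv0\pmod{\mathfrak p}.
\end{equation}
By \emph{almost all} we always mean a fraction that tends to $1$ as $m\to\infty$.

\subsection{Admissible training sets}

Our condition asks that the net property survive the addition of a few consecutive digits at arbitrary positions.

\begin{definition}\label{def:adm}
A frequency $e$ is a \emph{window of width $c$} if there are shapes $\bj\le\bj'$ with $|\bj'|\le m$ and $|\bj'|-|\bj|\le c$ such that, for every $i$, the nonzero digits of $e_i$ have positions in $(j_i,j_i']$. A digital net is \emph{$(\eta,c)$-admissible} if $P^\perp$ contains no nonzero frequency $l\oplus e$ with $\lev l\le(1-\eta)m$ and $e$ a window of width $c$.
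\end{definition}

The condition becomes stronger as $\eta$ decreases or $c$ increases. It implies strength $\lfloor(1-\eta)m\rfloor$.

\begin{proposition}\label{prop:adm}
\begin{enumerate}
\item[(i)] Every order $\alpha$ $(t,m,d)$-net with $t\le m$ and $\alpha\ge(c+1)/\eta$ is $(\eta,c)$-admissible.
\item[(ii)] Fix $\alpha\ge1$. All generating vectors except a fraction of at most $(m+1)^{3d}2^{-\sqrt m}$ give a $(2/\sqrt m,\sqrt m)$-admissible IPL point set. For large $m$, such a vector can be constructed component by component in $N^{1+o(1)}$ operations.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) A window has at most $c$ nonzero digits, each at a position at most $m$. Hence $\mu_\alpha(l\oplus e)\le\alpha(1-\eta)m+cm\le\alpha m-t$.

(ii) Definition \ref{def:adm} forbids at most $(m+1)^{3d}2^{(1-\eta)m+c}=(m+1)^{3d}2^{-\sqrt m}N$ frequencies. For each of them, \eqref{eq:dual} is a nontrivial linear equation over the field $\FF_2[x]/\mathfrak p$, so it holds for a fraction $1/N$ of all $\mathfrak q$. For the construction, assign each equation to the last component of $\mathfrak q$ occurring in it. Once the earlier components are fixed, the equation excludes exactly one of the $N$ values of that component. For large $m$ there are fewer than $N$ equations.
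\end{proof}

The point sets in (ii) are $(\eta,c)$-admissible for any fixed $\eta$ and $c$ once $m$ is large. Their construction does not depend on $s$, $p$ or $q$.

\section{Analysis of the generalization error}\label{sec:3}

We do not estimate a quadrature error. Instead we bound $f=g-\phi_\theta$ in terms of its values on $P$. For $1<p<\infty$ the analysis takes place in the norm
\begin{equation}\label{eq:crit}
\|v\|_*:=\sum_\bj a_\bj(v),\qquad a_\bj(v):=2^{|\bj|/p}\|\Delta_\bj v\|_p ,
\end{equation}
which measures the critical smoothness $1/p$. Note that $a_\bj(v)$ is the $\ell^p$ norm of the values of $\Delta_\bj v$ on the boxes of shape $\bj$. If $v$ is continuous and $\|v\|_*<\infty$, then $v=\sum_\bj\Delta_\bj v$ absolutely and uniformly on the digit group. Moreover, $\|v\|_*=\sum_u\|v_u\|_*$.

We shall see that admissible nets lose essentially nothing in this norm. The loss $\vartheta$ arises only in the passage to $L^q$.

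\subsection{Walsh spectra of continuous functions}

It has been known since Fine \cite{Fine} that regularity on $[0,1]$ ties Walsh coefficients of different sizes together; see also \cite{Dick}. We use such relations to recover coefficients that aliasing has destroyed.

\begin{definition}
Let $k,k'$ have the same support $u\ne\emptyset$. We write $k\prec k'$ if, for every $i\in u$, we have $\mu(k_i)<\mu(k_i')$ and the digits of $k_i$ and $k'_i$ agree at all positions below $\mu(k_i)$.
\end{definition}

This relation is transitive. A \emph{chain} is a sequence $k^1\prec k^2\prec\cdots$. The next lemma says that a continuous function is stably determined by its coefficients outside any set without long chains.

\begin{lemma}\label{lem:chain}
Let $1<p<\infty$, $u\neq\emptyset$ and $\ell\in\NN_0$. Let $\cB$ be a set of frequencies in which every chain with support $u$ and levels at most $\ell$ has at most $R$ elements. Let $\Pi$ be the projection onto the Walsh functions indexed by $\cB$. Assume $\|\Pi\|_{L^p\to L^p}\le G$, and put $\Gamma:=\Id-\Pi$. If $v=v_u$ is continuous on $Y$ and $\|v\|_*<\infty$, then
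\begin{equation}\label{eq:chain}
\|v\|_*\le\Theta\Big(\sum_{|\bj|\le\ell}a_\bj(\Gamma v)+\sum_{|\bj|>\ell}a_\bj(v)\Big),
\qquad \Theta:=\sum_{0\le b\le R}G^b\binom{\ell}{b|u|}.
\end{equation}
\end{lemma}

\begin{proof}
Consider first one variable with digits $x_1,x_2,\dots$. For $j\ge1$ put
\[
x^-=(x_1,\dots,x_{j-1},0,1,1,\dots),\qquad x^+=(x_1,\dots,x_{j-1},1,0,0,\dots),
\]
and define the jump operator
\[
J_jf(x):=\tfrac12(-1)^{x_j}\big(f(x^-)-f(x^+)\big).
\]
Direct evaluation gives $J_j\wal_k=0$ if $\mu(k)<j$, and $J_j\wal_k=\wal_k$ if $\mu(k)=j$. If $\mu(k)>j$, then $J_j\wal_k\in\{0,\pm\wal_{k^*}\}$, where $k^*$ is the unique frequency with $\mu(k^*)=j$ and $k^*\prec k$.

Let $Z$ be a step function of shape $j'>j$. The $2^j$ sequences $x^\pm$ lie in distinct boxes of shape $j'$. Since $2|(A-B)/2|^p\le|A|^p+|B|^p$, it follows that
\begin{equation}\label{eq:contract}
2^{j/p}\|J_jZ\|_p\le2^{j'/p}\|Z\|_p .
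\end{equation}

The sequences $x^-$ and $x^+$ represent the same real number. Thus $J_jf=0$ if $f$ is continuous on $[0,1]$, that is, $(E_j-E_{j-1})f=-J_j(\Id-E_j)f$. This identity holds for $v$ in each variable $i\in u$, and operators in different variables commute. With $J_\bj=\bigotimes_{i\in u}J_{j_i}$ we obtain
\begin{equation}\label{eq:rel}
\Delta_\bj v=(-1)^{|u|}\sum_{\bj'>\bj}J_\bj\Delta_{\bj'}v,\qquad \bj\in\NN^u,
\end{equation}
where $\bj'>\bj$ means strict inequality in every coordinate of $u$.

Put $z_\bj:=\Gamma\Delta_\bj v$ for $|\bj|\le\ell$, and $z_\bj:=\Delta_\bj v$ otherwise. By \eqref{eq:rel},
\[
\Delta_\bj v=z_\bj+(-1)^{|u|}\sum_{\bj'>\bj}\Pi J_\bj\Delta_{\bj'}v\qquad(|\bj|\le\ell).
\]
We substitute this formula into itself. The process ends because the levels increase, and it yields
\[
\Delta_{\bj_0}v=\sum_{b\ge0}\ \sum_{\substack{\bj_0<\dots<\bj_b\\ |\bj_0|,\dots,|\bj_{b-1}|\le\ell}}\pm\,\Pi J_{\bj_0}\cdots\Pi J_{\bj_{b-1}}z_{\bj_b}.
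\]
The operator product annihilates a Walsh function of shape $\bj_b$ unless its predecessors of shapes $\bj_0,\dots,\bj_{b-1}$ all lie in $\cB$. These predecessors form a chain, so only $b\le R$ contributes.

By \eqref{eq:contract}, applied in each variable, $a_{\bj_0}$ of a summand is at most $G^ba_{\bj_b}(z_{\bj_b})$. A sequence $\bm 0<\bj_0<\dots<\bj_{b-1}$ of levels at most $\ell$ is determined by $b|u|$ positive increments with sum at most $\ell$. There are $\binom{\ell}{b|u|}$ such sequences. Summing over $\bj_0$ proves \eqref{eq:chain}.
\end{proof}

\subsection{Sparse grid spaces}

To remove the last sum in \eqref{eq:chain} we need an inverse inequality. Fix $r=2^{r_0}\ge s$. Let $I_n$, $n\ge0$, denote continuous piecewise polynomial interpolation of degree $r$ on the dyadic intervals of length $2^{-n}$, at the nodes $2^{-n-r_0}\mathbb Z\cap[0,1]$. Put
\[
Q_n:=(\Id-E_0)(I_n-I_{n-1}),\quad I_{-1}:=0,\qquad Q_\bn:=\bigotimes_{i\in u}Q_{n_i}\quad(\bn\in\NN_0^u).
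\]
Since $I_nI_{n'}=I_{\min\{n,n'\}}$ and $Q_n1=0$, we have $Q_nQ_{n'}=\delta_{nn'}Q_n$. Let $V_{u,n}$ be the sum of the ranges of the $Q_\bn$ with $|\bn|\le n$, let $V_{\emptyset,n}$ be the constants, and put $V_n:=\sum_uV_{u,n}$. These are the usual sparse grid spaces \cite{BG}. They serve only as a tool in the proofs.

We use three standard facts, in which $C=C(s,p)$ and $z$ is in the range of $Q_\bn$:
\begin{align}
&\|Q_\bn f_u\|_p\le C^{|u|}2^{-s|\bn|}|f|_{u,p},\label{eq:jackson}\\
&\|\Delta_\bj z\|_p\le C^{|u|}2^{-\sum_i(j_i-n_i)_+}\|z\|_p,\label{eq:markov}\\
&|z|\le Z\text{ for a step function $Z$ of shape $\bn$ with }\|Z\|_p\le C^{|u|}\|z\|_p.\label{eq:dom}
\end{align}
In one variable, \eqref{eq:jackson} is the Bramble--Hilbert lemma, \eqref{eq:markov} combines the Poincar\'e and Markov inequalities, and \eqref{eq:dom} is the equivalence of norms on polynomials of degree $r$. The general case follows one variable at a time. As $s>1/p$, the series $f_u=\sum_\bn Q_\bn f_u$ converges absolutely and uniformly.

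\begin{lemma}\label{lem:inverse}
Let $1<p<\infty$ and $\sigma:=\frac12\min\{1/p,1-1/p\}$. Every $v\in V_{u,n}$ satisfies
\[
\sum_\bj2^{\sigma(|\bj|-n)}a_\bj(v)\le C^{|u|}\binom{n+|u|}{|u|}\|v\|_*<\infty .
\]
\end{lemma}

\begin{proof}
We have $v=\sum_{|\bn|\le n}Q_\bn v$, a sum of $\binom{n+|u|}{|u|}$ terms. By \eqref{eq:markov},
\[
a_\bj(Q_\bn v)\le C^{|u|}2^{-2\sigma\sum_i|j_i-n_i|}\,2^{|\bn|/p}\|Q_\bn v\|_p .
\]
Hence $\|v\|_*<\infty$. Since $|\bj|-n\le\sum_i|j_i-n_i|$, it remains to show that $2^{|\bn|/p}\|Q_\bn v\|_p\le C^{|u|}\|v\|_*$.

In one variable, let $D_af$ be the vector of the $2^a$ increments
\[
f(x_1,\dots,x_a,1,1,\dots)-f(x_1,\dots,x_a,0,0,\dots).
\]
The operator $Q_0$ annihilates constants. For $n\ge1$, the operator $I_n-I_{n-1}$ is local and annihilates constants. Hence, on $C[0,1]$, we have $Q_n=L_nD_{n+r_0}$ with $\|L_n\|_{\ell^p\to L^p}\le C2^{-n/p}$. Taking tensor products,
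\[
2^{|\bn|/p}\|Q_\bn v\|_p\le C^{|u|}\|Dv\|_{\ell^p},\qquad D:=\bigotimes_{i\in u}D_{n_i+r_0}.
\]
For a univariate step function $Z$ of shape $j$, we have $D_aZ=0$ if $j\le a$, and $\|D_aZ\|_{\ell^p}\le2\cdot2^{j/p}\|Z\|_p$ otherwise. Expanding $v=\sum_\bj\Delta_\bj v$ gives $\|Dv\|_{\ell^p}\le2^{|u|}\|v\|_*$.
\end{proof}

\subsection{Stability on admissible nets}

In this subsection and the next, constants may depend on $d,s,p,q$ and $\eta$. For a net of strength $m'$ and $|\bj|\le m'$, let $\tilde E_\bj f$ be the step function whose value on each box of shape $\bj$ is the mean of $f$ over the points of $P$ in that box. Put $S_\bj:=\Delta_\bj\tilde E_\bj$. For a Walsh polynomial $F$,
\begin{equation}\label{eq:S}
S_\bj F=\sum_{\mu(k)=\bj}\Big(\sum_{h(l)=h(k)}\hat F(l)\Big)\wal_k,\qquad \|S_\bj F\|_p\le2^d\|F\|_{P,p},
\end{equation}
where the bound follows from Jensen's inequality.

\begin{proposition}\label{prop:crit}
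Let $1<p<\infty$ and $0<\eta<1/(d+3)$. There are $c$ and $m_0$ such that, for every $(\eta,c)$-admissible net with $m\ge m_0$ and every $0\le n\le(1-(d+3)\eta)m$,
\[
\|v\|_*\le N^{2\eta}\,2^{n/p}\|v\|_{P,p}\qquad\text{for all }v\in V_n .
\]
\end{proposition}

\begin{proof}
Put $\ell:=n+\lceil\eta m\rceil$, $F:=\sum_{|\bj|\le\ell}\Delta_\bj v$ and $T:=\sum_{|\bj|>\ell}a_\bj(v)$.

\emph{Step 1: the aliased frequencies.} Take all shapes of level at most $\ell$ and round each entry up to a multiple of $\lceil\eta m\rceil$. The resulting set $\cM$ has at most $L:=\lceil2+1/\eta\rceil^d$ elements. For large $m$, each $\bb\in\cM$ satisfies $|\bb|\le\ell+d\lceil\eta m\rceil\le(1-\eta)m$. Define
\[
\cB:=\bigcup_{\bb\in\cM}\cB_\bb,\qquad \cB_\bb:=(K_\bb\oplus P^\perp)\setminus K_\bb .
\]
The projection onto a subgroup of frequencies is convolution with the Haar probability measure of its annihilator, so it is a contraction on $L^p$. The projection $\Gamma$ of Lemma \ref{lem:chain} has the symbol $\prod_\bb(1-1_{K_\bb\oplus P^\perp}+1_{K_\bb})$. Therefore $\|\Gamma\|\le3^L$ and $\|\Pi\|\le G:=1+3^L$.

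Suppose $k\notin\cB$, $\lev l\le\ell$ and $h(l)=h(k)$. Choose $\bb\in\cM$ with $l\in K_\bb$. Then $k\in K_\bb\oplus P^\perp$, hence $k\in K_\bb$, and hence $k\oplus l\in K_\bb\cap P^\perp=\{0\}$. By \eqref{eq:S}, this shows $\Gamma\Delta_\bj v=\Gamma S_\bj F$ for $|\bj|\le\ell$. With \eqref{eq:step} we get
\begin{equation}\label{eq:good}
\|\Gamma\Delta_\bj v\|_p\le C\|F\|_{P,p}\le C\big(\|v\|_{P,p}+2^{-\ell/p}T\big).
\end{equation}

\emph{Step 2: chains in $\cB$ are short.} Let $c\ge2d$. Suppose that $k\prec k'$ lie in the same set $\cB_\bb$, and that $\lev k'\le\ell$ and $\lev k'-\lev k\le c/2$. The nonzero digits of $k_i\oplus k_i'$ have positions in $[\mu(k_i),\mu(k_i')]$. So $k\oplus k'$ is a window of width $c/2+d\le c$. It lies in the group $K_\bb\oplus P^\perp$, so admissibility forces $k\oplus k'\in K_\bb$. But $k\oplus k'$ has the same shape as $k'$. Thus $k'\in K_\bb$, which contradicts $k'\in\cB_\bb$.

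Consequently, a chain in $\cB$ with levels at most $\ell$ has at most $L$ elements in any range of levels of length $c/2$. For $m\ge c$ it has at most $R:=3Lm/c$ elements in total. For $c\ge3dL$, the constant in Lemma \ref{lem:chain} satisfies
\[
\Theta\le G^R\sum_{b\le dR}\binom mb\le\Big(G\Big(\frac{ec}{3dL}\Big)^{d}\Big)^{3Lm/c}.
\]
Since $G$ and $L$ do not depend on $c$, we can fix $c$ so large that $\Theta\le N^{\sigma\eta/2}$.

\emph{Step 3: conclusion.} Apply Lemma \ref{lem:chain} to each $v_u$. For $u=\emptyset$ its conclusion is trivial, as $0\notin\cB$. Summing over $u$ and using \eqref{eq:good} gives
\[
\|v\|_*\le Cm^dN^{\sigma\eta/2}\big(2^{\ell/p}\|v\|_{P,p}+T\big).
\]
Lemma \ref{lem:inverse} yields $T\le Cm^dN^{-\sigma\eta}\|v\|_*$. For large $m$ the term with $T$ is therefore absorbed on the left. Finally, $2^{\ell/p}\le2N^{\eta}2^{n/p}$.
\end{proof}

The passage to $L^q$ is governed by the factor
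\begin{equation}\label{eq:Lambda}
\Lambda(M):=\max\Big\{M^{(1/p-1/q)_+},\ \big(M/\sqrt N\big)^{1/p}\Big\},\qquad 1\le M\le N .
\end{equation}
It is nondecreasing in $M$, and $\Lambda(N)=N^\vartheta$ with $\vartheta$ from \eqref{eq:theta}.

\begin{proposition}\label{prop:Lq}
Let $1\le p,q\le\infty$ and $0<\eta<1/(d+3)$. There are $c$ and $m_0$ such that, for every $(\eta,c)$-admissible net with $m\ge m_0$ and every $0\le n\le(1-(d+3)\eta)m$,
\[
\|v\|_q\le N^{6\eta}\Lambda(2^n)\|v\|_{P,p}\qquad\text{for all }v\in V_n .
\]
\end{proposition}

\begin{proof}
Let first $1<p<\infty$. We may assume $\delta:=1/p-1/q\ge0$, because $\|v\|_q\le\|v\|_p$ for $q<p$. Keep $\ell$ and $F$ from the previous proof. Put $m':=\lfloor(1-\eta)m\rfloor$ and $X:=N^{2\eta}\|v\|_{P,p}$. Proposition \ref{prop:crit} and \eqref{eq:step} give
\begin{equation}\label{eq:X}
\|\Delta_\bj v\|_p\le2^{(n-|\bj|)/p}X,\qquad \|F\|_{P,p}\le2X,\qquad\|v-F\|_q\le2^{n\delta}X .
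\end{equation}
For $|\bj|\le\ell$ we have $S_\bj\Delta_\bj v=\Delta_\bj v$, and so
\begin{equation}\label{eq:alias}
\Delta_\bj v=S_\bj F-\sum_{\bj'\ne\bj,\ |\bj'|\le\ell}S_\bj\Delta_{\bj'}v .
\end{equation}
The first term has $L^q$ norm at most $C2^{\ell\delta}X\le CN^\eta\Lambda(2^n)X$. A term with $|\bj'|<|\bj|-\eta m$ has $L^q$ norm at most $2^d\|\Delta_{\bj'}v\|_q$, by \eqref{eq:S} and \eqref{eq:step}.

Now let $J:=|\bj'|\ge|\bj|-\eta m$ and $Z:=\Delta_{\bj'}v$. Write $\bj\vee\bj'$ for the coordinatewise maximum. By \eqref{eq:S}, $S_\bj Z=0$ unless $|\bj\vee\bj'|>m'$. In that case $J\ge m/2-\eta m$, and a box of shape $\bj$ shares at most $N2^{-m'}$ points of $P$ with any box of shape $\bj'$. Hence $\|\tilde E_\bj Z\|_\infty^p\le2^{|\bj|+J-m'}\|Z\|_p^p$. Also $\|\tilde E_\bj Z\|_p\le\|Z\|_p$. H\"older's inequality and \eqref{eq:X} now give
\[
\|S_\bj Z\|_q\le C2^{(|\bj|+J-m')\delta}\|Z\|_p\le C2^{\psi(J)}X,\qquad \psi(J):=(2J-m+2\eta m)\delta+\frac{n-J}p .
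\]
The function $\psi$ is affine. At the ends of the range of $J$ we have $\psi(m/2-\eta m)\le(n-m/2)/p+\eta m$ and, since $\ell\le(1-2\eta)m$, also $\psi(\ell)\le\ell\delta$. Thus $\|S_\bj Z\|_q\le CN^\eta\Lambda(2^n)X$.

Altogether, \eqref{eq:alias} implies
\[
\|\Delta_\bj v\|_q\le Cm^d\Big(N^\eta\Lambda(2^n)X+\max_{|\bj'|<|\bj|-\eta m}\|\Delta_{\bj'}v\|_q\Big),
\]
where an empty maximum is zero. This recursion ends after at most $1+1/\eta$ steps, so it costs only a fixed power of $m$. Together with \eqref{eq:X}, it proves the claim with $N^{4\eta}$ in place of $N^{6\eta}$.

For $p\in\{1,\infty\}$, apply this result to the exponent $\tilde p\in(1,\infty)$ with $|1/p-1/\tilde p|=\eta$. Then $\|v\|_{P,\tilde p}\le N^\eta\|v\|_{P,p}$, and $\Lambda$ changes by a factor of at most $N^\eta$.
\end{proof}

\subsection{Estimate on the generalization error}

\begin{thm}\label{thm:main}
Let $1\le p,q\le\infty$, let $s>1/p$ be an integer, and let $\eps>0$. There are $\eta,c,C>0$, depending only on $d,s,p,q,\eps$, such that every $(\eta,c)$-admissible net $P$ satisfies
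\begin{equation}\label{eq:main}
\|f\|_q\le CN^\eps\Lambda(M)\big(\|f\|_{P,p}+M^{-s}\|f\|_{s,p}\big)
\end{equation}
for all $f\in W_p^s$ and all $1\le M\le N$.
\end{thm}

\begin{proof}
For bounded $m$ the claim follows from the embedding $W^s_p\subset C(Y)$. Let $m$ be large, and put
\[
n:=\lfloor(1-(d+3)\eta)\log_2M\rfloor,\qquad v:=f_\emptyset+\sum_{u\ne\emptyset}\sum_{|\bn|\le n}Q_\bn f_u\in V_n .
\]
We estimate the omitted terms by \eqref{eq:jackson}, \eqref{eq:dom} and \eqref{eq:step} with $a=n$. Since $s>1/p$, this gives
\begin{equation}\label{eq:tail}
\|f-v\|_{P,p}\le Cm^d2^{-sn}\|f\|_{s,p},\qquad \|f-v\|_q\le Cm^d\Lambda(2^n)2^{-sn}\|f\|_{s,p}.
\end{equation}
Proposition \ref{prop:Lq} and the triangle inequality yield
\[
\|f\|_q\le CN^{6\eta}\Lambda(2^n)\big(\|f\|_{P,p}+m^d2^{-sn}\|f\|_{s,p}\big).
\]
As $2^n\le M\le2N^{(d+3)\eta}2^n$, it suffices to choose $\eta$ small.
\end{proof}

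By Proposition \ref{prop:adm}, the theorem applies, for large $m$, to every net of sufficiently high order with $t\le m$ and to almost all IPL point sets.

We turn to EPL training sets \cite{DGY}. An EPL set of order $\alpha$ consists of polynomial lattices $P_\tau$ with $2^{m-\tau+1}$ points, $\tau=1,\dots,\alpha$. The loss used in \cite{LMRS} is a positive combination of the $\|g-\phi_\theta\|^2_{P_\tau,2}$. We combine Proposition \ref{prop:crit} with the successive removal of aliased frequencies, an idea known from multiple rank-1 lattices \cite{Kam}.

\begin{thm}\label{thm:epl}
Let $\alpha\ge2$, $s\in\NN$ and $\eps>0$. For almost all choices of the $\alpha$ generating vectors, every $f\in W_2^s$ satisfies
\[
\|f\|_2\le CN^{2^{-\alpha-1}+\eps}\Big(\sum_{\tau=1}^\alpha\|f\|_{P_\tau,2}+N^{-s}\|f\|_{s,2}\Big).
\]
\end{thm}

\begin{proof}
Choose the generating vectors independently and uniformly at random. By Proposition \ref{prop:adm}, we may assume that all $P_\tau$ have strength $\lfloor(1-\eta)m\rfloor$ and that Proposition \ref{prop:crit} applies to $P_1$ with $p=2$. Let $h_\tau$ be the map $h$ belonging to $P_\tau$.

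Let $\cA_0$ be the set of frequencies of level at most $\ell_0:=\lfloor(1-2^{-\alpha}-\eta)m\rfloor$. Let $\cA_\tau$ consist of the elements of $\cA_{\tau-1}$ that share their value of $h_\tau$ with another element of $\cA_{\tau-1}$. By \eqref{eq:dual}, the conditional expectation of $|\cA_\tau|$ given $P_1,\dots,P_{\tau-1}$ is at most $2^{\tau-1}|\cA_{\tau-1}|^2/N$. So, with probability tending to $1$, we have $|\cA_\tau|\le m|\cA_{\tau-1}|^2/N$ for all $\tau$. Then
\[
m|\cA_\alpha|/N\le(m|\cA_0|/N)^{2^\alpha}=o(1/N),
\]
and $\cA_\alpha$ is empty.

Take $v$ as in the proof of Theorem \ref{thm:main} with $M=N$. Let $F_\tau$ be its part with frequencies in $\cA_\tau$. By \eqref{eq:parseval} and \eqref{eq:step},
\[
\|F_{\tau-1}-F_\tau\|_2\le\|F_{\tau-1}\|_{P_\tau,2}\le\|F_0\|_{P_\tau,2}+(m+1)^d\|F_0-F_{\tau-1}\|_2 .
\]
Since $F_\alpha=0$, induction gives $\|F_0\|_2\le Cm^{d\alpha}\sum_\tau\|F_0\|_{P_\tau,2}$. The $L^2$ norm and all discrete norms of $v-F_0$ are at most
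\[
2^{-\ell_0/2}\|v\|_*\le CN^{2^{-\alpha-1}+3\eta}\|v\|_{P_1,2}.
\]
Hence $\|v\|_2\le CN^{2^{-\alpha-1}+4\eta}\sum_\tau\|v\|_{P_\tau,2}$. We conclude with \eqref{eq:tail}, taking $\eta$ small.
\end{proof}

\subsection{Dimension-independent estimate}

Now let $p=q=2$. We consider weights $\gamma_u=w_u^s>0$, indexed by the finite sets $u\subset\NN$, with $w_\emptyset=1$. We assume that, for some $A_0\ge1$,
\begin{align}
&\sum_uA^{|u|}w_u<\infty\quad\text{for every }A\ge1,\label{eq:W1}\\
&w_uw_{u'}\le w_{u\cup u'}\le A_0^{|u|+|u'|}w_uw_{u'}\quad\text{for disjoint }u,u'.\label{eq:W2}
\end{align}

\begin{example}
Product weights $\gamma_u=\prod_{i\in u}\gamma_i$ qualify if $\sum_i\gamma_i^{1/s}<\infty$.

The holomorphic maps and networks of \cite{LMRS} obey bounds of the form $|\partial^\nu f|\le C|\nu|!\,\beta^\nu$. Suppose that the positive sequence $\beta$ lies in $\ell^\lambda$, where $\lambda=2/(2s+1)$. Put
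\[
w_u:=\Big(\sum_{\nu\in\{1,\dots,s\}^u}|\nu|!\,\beta^\nu\Big)^\lambda .
\]
Then \eqref{eq:W2} holds with $A_0=2^s$. The series in \eqref{eq:W1} is at most $\sum_n(n!)^{\lambda-1}(sA\sum_i\beta_i^\lambda)^n<\infty$. Finally, $\|f\|_{s,\bg}^2\le C^2\sum_uw_u$ for every $d$.
\end{example}

Let $C_1,C_2,\dots\in\FF_2^{\NN\times m}$ have independent uniform entries, and let $P$ be generated by the first $d$ of them. The map $h$ is now defined on all finitely supported frequencies. Its values at linearly independent frequencies are independent and uniform. All $o(\cdot)$ terms below are uniform in $d$ and $u$.

Put $\rho(\bj):=2^{|\bj|}/w_{\supp\bj}$ and $\rho(k):=\rho(\mu(k))$. By \eqref{eq:W1}, for every $\xi>0$,
\begin{equation}\label{eq:count}
\sum_\bj2^{|\bj|}\rho(\bj)^{-1-\xi}=\sum_uw_u^{1+\xi}(2^\xi-1)^{-|u|}<\infty .
\end{equation}
So, for $1\le X\le N$, the groups $K_\bj$ with $\rho(\bj)\le X$ contain at most $XN^{o(1)}$ frequencies in total. Moreover, \eqref{eq:W1} shows that $w_u\ge1/N$ implies $|u|=o(m)$. For such $u$ and fixed $C$ and $b$, both $C^{|u|}$ and $\binom{2m}{b|u|}$ are $N^{o(1)}$.

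\begin{lemma}\label{lem:random}
Let $0<\eta<1/8$ and $\cA:=\{k:\rho(k)\le N^{1-3\eta}\}$. Let $\cB$ be the set of $k\in\cA$ with $h(k)=h(l)$ for some $l\in\cA\setminus\{k\}$. With probability tending to $1$, the following statements hold.
\begin{enumerate}
\item[(i)] The map $h$ is injective on $\{k:\rho(k)\le N^{1/2-\eta}\}$, and on every $K_\bj$ with $\rho(\bj)\le N^{1-\eta}$.
\item[(ii)] With $\omega_k:=\min\{1,N^{1-3\eta}/\rho(k)\}^{1+\eta}$, we have $\sum_{h(k)=z}\omega_k\le N^{\eta/4}$ for all $z\in\FF_2^m$.
\item[(iii)] Every chain in $\cB$ has fewer than $b^22^b$ elements, where $b:=\lceil1/\eta\rceil$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{eq:count} and a union bound.

For (ii) we use the usual rank count for linear hashing. By \eqref{eq:count}, $\sum_k\omega_k\le N$ for large $m$. Expand the $n$-th moment of $\sum_{h(k)=z}\omega_k$ as a sum over $n$-tuples of frequencies. A tuple of rank $n'$ is mapped to $z$ with probability at most $N^{-n'}$. Up to $C_n$ possibilities, it is determined by $n'$ linearly independent entries. Since $\omega_k\le1$, the moment is at most
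\[
C_n\sum_{n'\le n}\Big(\frac1N\sum_k\omega_k\Big)^{n'}\le(n+1)C_n .
\]
Markov's inequality with a fixed $n>4/\eta$ and a union bound over $z$ prove (ii).

For (iii), let $0\ne k\in\cA$. Define $Z(k)$ as the set of all $k'\oplus l$, where $l\in\cA$, $k'\succeq k$ and $\lev k'\le\lev k+\eta m$. There are at most $N^{\eta+o(1)}$ such $k'$, so $|Z(k)|\le N^{1-\eta}$ for large $m$. The probability that some $Z(k)$ contains $b$ linearly independent elements of $\ker h$ is at most $|\cA|N^{-\eta b}\to0$. We may thus assume (i), and that $|Z(k)\cap\ker h|\le2^b$ for all such $k$.

Suppose that $\cB$ contains a chain of $b^22^b$ elements with support $u$. Their levels are at most $m$, so $b2^b$ of them have levels within $\eta m$ of each other. Each differs from some element of $\cA$ by a nonzero element of $\ker h$. All these differences lie in $Z(k)$, where $k$ is the smallest of the $b2^b$ elements. Hence $b$ of them, say $k^1\prec\dots\prec k^b$, share the same difference $z\in\ker h\setminus\{0\}$. Thus $l^a:=k^a\oplus z\in\cA$ for $a=1,\dots,b$. Put
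\[
u_a:=\{i\in u:\mu(l_i^a)<\mu(k_i^1)\},\qquad u_a':=\{i\in u:l^a_i=0\}\subseteq u_a .
\]
The sets $u_a$ are disjoint. Indeed, for $a\neq a'$ and $i\in u$, the frequency $l_i^a\oplus l_i^{a'}=k_i^a\oplus k_i^{a'}$ has a nonzero digit above position $\mu(k_i^1)$.

The shape $\bj^a:=\mu(l^a)\vee\mu(k^a)$ satisfies $z\in K_{\bj^a}$. Its support is the disjoint union of $\supp l^a$ and $u_a'$, and
\[
|\bj^a|\le\lev l^a+\eta m+\sum_{i\in u_a}\mu(k_i^1).
\]
By the left inequality in \eqref{eq:W2},
\[
\rho(\bj^a)\le N^{1-2\eta}\pi_a,\qquad \pi_a:=w_{u_a'}^{-1}\prod_{i\in u_a}2^{\mu(k_i^1)} .
\]
Disjointness, the right inequality in \eqref{eq:W2} and the boundedness of the weights give $\prod_a\pi_a\le CA_0^{b|u|}\rho(k^1)\le N$ for large $m$. So $\pi_a\le N^{1/b}\le N^\eta$ for some $a$. Then $\rho(\bj^a)\le N^{1-\eta}$, which contradicts (i).
\end{proof}

\begin{thm}\label{thm:weighted}
Let $s\in\NN$ and $\eps>0$, and assume \eqref{eq:W1} and \eqref{eq:W2}. With probability tending to $1$ as $m\to\infty$, the bound
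\[
\|f\|_2\le N^\eps\max\Big\{1,\frac M{\sqrt N}\Big\}^{1/2}\big(\|f\|_{P,2}+M^{-s}\|f\|_{s,\bg}\big)
\]
holds simultaneously for all $d$, all $f\in W_2^s$ and all $1\le M\le N$.
\end{thm}

\begin{proof}
Assume the conclusions of Lemma \ref{lem:random}. At the cost of a factor $N^{4s\eta}$, we may suppose $M\le N^{1-4\eta}$. Put $M':=N^\eta M$ and
\[
\tn Z^2:=\sum_\bj\max\{1,\rho(\bj)/M'\}^{1+\eta}\|\Delta_\bj Z\|_2^2 .
\]
If this norm is finite, the Walsh series of $Z$ converges absolutely. For $Z$ continuous on the digit group, \eqref{eq:parseval}, the Cauchy--Schwarz inequality and Lemma \ref{lem:random}(ii) give
\begin{equation}\label{eq:bessel}
\|Z\|_2\le\tn Z,\qquad\|Z\|_{P,2}\le N^{\eta/8}\tn Z .
\end{equation}
Call $u$ \emph{active} if $Mw_u\ge1$, and then put $n_u:=\lfloor\log_2(Mw_u)\rfloor$. Let $v:=\sum_{u\text{ active}}v_u$, where $v_\emptyset:=f_\emptyset$ and $v_u:=\sum_{|\bn|\le n_u}Q_\bn f_u$.

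\emph{Step 1: the critical norm.} Let $F$ be the part of $v$ with $\rho(k)\le M'$, and put
\[
X^2:=\sum_{u\text{ active}}(Mw_u)^{-1}\|v_u\|_*^2 .
\]
For $\supp\bj=u$ we have $\rho(\bj)/M\le2^{|\bj|-n_u}$ and $\|\Delta_\bj v\|_2^2=a_\bj(v)^2/(w_u\rho(\bj))$. Lemma \ref{lem:inverse}, with $\sigma=1/4$, therefore gives
\begin{equation}\label{eq:wtail}
\sum_\bj\Big(\frac{\rho(\bj)}{M'}\Big)^{1/4}a_\bj(v_u)\le N^{-\eta/4+o(1)}\|v_u\|_* .
\end{equation}
It follows that
\begin{equation}\label{eq:wtail2}
\tn{v-F}^2=\sum_u\frac1{M'w_u}\sum_{\rho(\bj)>M'}\Big(\frac{\rho(\bj)}{M'}\Big)^{\eta}a_\bj(v_u)^2\le N^{-3\eta/2+o(1)}X^2 .
\end{equation}
Apply Lemma \ref{lem:chain} to $v_u$ with $\ell=\lfloor\log_2(M'w_u)\rfloor$, $G=1$ and the set $\cB$ of Lemma \ref{lem:random}. Part (iii) of that lemma gives $\Theta=N^{o(1)}$. By \eqref{eq:wtail}, the last sum in \eqref{eq:chain} can be absorbed. We obtain
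\[
\|v_u\|_*\le N^{o(1)}(M'w_u)^{1/2}\|\Gamma F_u\|_2 .
\]
This also holds for $u=\emptyset$, since $0\notin\cB$ by (i). The spectrum of $F$ lies in $\cA$, so \eqref{eq:parseval} implies $\|\Gamma F\|_2\le\|F\|_{P,2}$. Summing the squares over $u$ and using \eqref{eq:bessel} and \eqref{eq:wtail2},
\[
X\le N^{\eta/2+o(1)}\big(\|v\|_{P,2}+N^{\eta/8-3\eta/4+o(1)}X\big).
\]
Hence $X\le N^\eta\|v\|_{P,2}$ for large $m$.

\emph{Step 2: the $L^2$ norm.} Let $F^0$ be the part of $v$ with $\rho(k)\le N^{1/2-\eta}$. By (i), $\|F^0\|_2=\|F^0\|_{P,2}$. The formula for $\|\Delta_\bj v\|_2^2$ and \eqref{eq:wtail2} give $\tn{v-F^0}^2\le(1+MN^{\eta-1/2})X^2$. Thus
\begin{equation}\label{eq:wstab}
\|v\|_2\le\|v\|_{P,2}+2N^{\eta/8}\tn{v-F^0}\le N^{2\eta}\Lambda(M)\|v\|_{P,2}.
\end{equation}

\emph{Step 3: the remainder.} The function $f-v$ is the sum of the $Q_\bn f_u$ for which $\chi:=2^{|\bn|}/(Mw_u)>1$. For such a term and $\supp\bj=u$,
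\[
\max\{1,\rho(\bj)/M'\}\le\chi\,2^{\sum_i(j_i-n_i)_+}.
\]
We also have $\chi^{(1+\eta)/2}\le\chi^{s-\eta}$ and $\sum_{\bj\in\NN^u}2^{-(1-\eta)\sum_i(j_i-n_i)_+}\le C^{|u|}2^{\eta|\bn|}$, with $C=C(s,\eta)$. By \eqref{eq:markov} and \eqref{eq:jackson},
\[
\tn{Q_\bn f_u}\le C^{|u|}2^{-\eta|\bn|/2}(Mw_u)^{\eta-s}|f|_{u,2}.
\]
Now sum over $\bn$. The quantity $C^{|u|}w_u^\eta$ is bounded by \eqref{eq:W1}, and different sets $u$ are orthogonal in $\tn\cdot$. Hence $\tn{f-v}\le CN^\eta M^{-s}\|f\|_{s,\bg}$, with $C$ independent of $d$. Together with \eqref{eq:bessel} and \eqref{eq:wstab}, this proves the theorem if $\eta$ is small.
\end{proof}

The bounds suggest training with the Sobolev norm as regularization term and with regularization parameter $N^{-2s}$.

\begin{corollary}\label{cor:dnn}
Let $g\in W_2^s$. Let $P$ be as in Theorem \ref{thm:main} with $p=q=2$ and $\|\cdot\|=\|\cdot\|_{s,2}$, or as in Theorem \ref{thm:weighted} with $\|\cdot\|=\|\cdot\|_{s,\bg}$. Let $B>\|g\|$. Every network, of any depth and width, with
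\begin{equation}\label{eq:loss}
\cE_T^2+N^{-2s}\|\phi_\theta\|^2\le B^2N^{-2s}
\end{equation}
satisfies $\cE_G\le CB\,N^{-s+1/4+\eps}$. In the weighted case $C$ is independent of $d$. Moreover, there are $\tanh$ networks that satisfy \eqref{eq:loss}.
\end{corollary}

\begin{proof}
Take $f=g-\phi_\theta$ and $M=N$, and note that $\cE_T\le BN^{-s}$ and $\|f\|\le2B$. Polynomials are dense in $W_2^s$, and shallow $\tanh$ networks are dense in $C^{sd}(Y)$ \cite[Theorem 4.1]{Pinkus}. Along networks that converge to $g$ in $W_2^s$, the left side of \eqref{eq:loss} tends to $N^{-2s}\|g\|^2$.
\end{proof}

\section{Sharpness of the estimates}\label{sec:4}

\subsection{Lower bounds}

We start from a pair of aliased frequencies, as in \cite{BKUV}. In our setting their jumps have to be smoothed, and the cost of smoothing accounts for the exponent $1/(2p)$.

For $0<\omega\le1$, call a net \emph{$\omega$-separated} if, in each of the first two coordinates, any two of its points either have the same digits or are at distance at least $\omega/N$. Every net with $m$ digits of precision is $1$-separated. This includes every classical polynomial lattice.

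\begin{thm}\label{thm:lower}
There is a constant $C=C(s,p,q)$ such that the following holds for every digital net $P$.
\begin{enumerate}
\item[(i)] If $P$ is a $(t,m,d)$-net and $1\le M\le N$, then some nonzero $f\in C^\infty(Y)$ satisfies
\[
\|f\|_q\ge C^{-1}2^{-t}\Lambda(M)\big(\|f\|_{P,p}+M^{-s}\|f\|_{s,p}\big).
\]
\item[(ii)] If $P$ is $\omega$-separated, then some nonzero $f\in C^\infty(Y)$ vanishes on $P$ and satisfies
\[
\|f\|_q\ge C^{-1}\omega^sN^{-s+\vartheta}\|f\|_{s,p}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
We treat the two terms in \eqref{eq:Lambda} separately.

For the first term in (i), take $f=1$ if $q\le p$. If $q>p$, divide $[0,1]$ into $\lceil M\rceil$ equal intervals. The interior of one of them contains the first coordinates of at most $N/M$ points. A bump of height $1$ in $y_1$ on this interval satisfies
\[
\|f\|_{P,p}\le M^{-1/p},\qquad\|f\|_{s,p}\le CM^{s-1/p},\qquad\|f\|_q\ge C^{-1}M^{-1/q}.
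\]
With $N+1$ intervals the bump can be chosen to vanish on $P$. This proves (ii) when $\vartheta=1/p-1/q$.

The second term matters only for $M\ge\sqrt N$. Put $a:=\lfloor m/2\rfloor+1$. As $2^{2a}>N$, there is a nonzero dual vector $(k,l,0,\dots,0)$ with $k,l<2^a$. The function $F(y):=\wal_k(y_1)-\wal_l(y_2)$ vanishes on $P$, and $\|F\|_1=1$. Each of the two Walsh functions has fewer than $2^a\le2\sqrt N$ jumps, all at multiples of $2^{-a}$.

Let $0<\zeta\le1/(16\sqrt N)$. Replace each jump by a smooth monotone transition on a closed interval of length $\zeta$ that contains it, and call the result $f$. Then $\|f-F\|_1\le1/2$, and so
\begin{equation}\label{eq:fool}
\|f\|_q\ge\tfrac12,\qquad \|f\|_{s,p}\le C\zeta^{-s}(\sqrt N\zeta)^{1/p}.
\end{equation}
For (i), take $\zeta=1/(16M)$. Each transition interval contains the relevant coordinate of at most $C2^tN/M$ points. Hence $\|f\|_{P,p}\le C(2^t\sqrt N/M)^{1/p}$, and (i) follows from \eqref{eq:fool}.

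For (ii), take $\zeta=\omega/(16N)$. At each jump, the points whose digits place them on its left are at distance at least $\omega/N$ from those on its right. Put the transition into this gap. Then $f=F=0$ on $P$, and \eqref{eq:fool} gives $\|f\|_q\ge C^{-1}\omega^sN^{-s+1/(2p)}\|f\|_{s,p}$.
\end{proof}

\subsection{The exact rate of IPL training sets}

The smallest worst-case error of any learning algorithm that uses the training set $P$ is
\[
e_{s,p,q}(P):=\inf_{A\colon\mathbb R^N\to L^q(Y)}\ \sup_{\|g\|_{s,p}\le1}\|g-A(g|_P)\|_q .
\]

\begin{thm}\label{thm:exact}
Fix $d\ge2$ and $\alpha\ge1$. For almost all generating vectors, the IPL point set $P$ satisfies
\[
e_{s,p,q}(P)=N^{-s+\max\{1/(2p),\,1/p-1/q\}+o(1)}
\]
for all $1\le p,q\le\infty$ and all integers $s>1/p$. The exceptional set of generating vectors does not depend on $s,p,q$. For $\alpha=1$ the lower bound holds for every generating vector.
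\end{thm}

\begin{proof}
Let $e_0$ be the supremum of $\|f\|_q$ over all $f$ with $\|f\|_{s,p}\le1$ and $f|_P=0$. Since $f$ and $-f$ give the same data, $e_{s,p,q}(P)\ge e_0$. Returning any interpolant from the unit ball shows $e_{s,p,q}(P)\le2e_0$. The upper bound now follows from Proposition \ref{prop:adm}(ii) and Theorem \ref{thm:main} with $M=N$.

The lower bound follows from Theorem \ref{thm:lower}(ii), once we show that almost all IPL point sets with $\alpha\ge2$ are $1/(2m^2)$-separated. Put $L:=m+\lceil2\log_2m\rceil$, so that $L\le\alpha m$ for large $m$. Suppose that two points with different indices are closer than $2^{-L}$ in coordinate $i$. Their first $L$ digits then represent equal or consecutive integers. Their digitwise sum is a point with nonzero index whose first $L$ digits form one of the $L+1$ patterns $0\cdots01\cdots1$. For a fixed nonzero index and uniformly random $\mathfrak q$, these $L$ digits are uniformly distributed. So the event occurs for some $i\le2$ with probability at most $2N(L+1)2^{-L}\to0$.
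\end{proof}

\begin{remark}
Univariate bumps show that every set of $N$ points has $e_{s,p,q}\ge C^{-1}N^{-s+(1/p-1/q)_+}$. The exponent in Theorem \ref{thm:exact} is therefore the best possible if $q\ge2p$ or $p=\infty$.

The separation argument also applies to the random nets of Theorem \ref{thm:weighted}, and the functions in Theorem \ref{thm:lower} depend only on $y_1$ and $y_2$. Hence the exponent $s-1/4$ is sharp in the weighted setting too. These functions are smooth, so by \cite{Pinkus} part (i) of Theorem \ref{thm:lower} remains true with $f$ a $\tanh$ network.
\end{remark}

\subsection{On the admissibility assumption}

Perfect equidistribution alone does not overcome the exponent $s/2$.

\begin{example}
Let $m$ be even and $K=\sqrt N$. For $0\le a<K$, let $\bar a$ be obtained by reversing the $m/2$ binary digits of $a$. The Hammersley set, a $(0,m,2)$-net, consists of the points
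\[
\Big(\frac aK+\frac b{K^2},\ \frac{\bar b}K+\frac{\bar a}{K^2}\Big),\qquad0\le a,b<K .
\]
Fix a nonzero $\psi\in C_c^\infty(0,1)$, and put $\varphi(x):=\psi(Kx-a)\,\psi(\bar a/K)$ on $[a/K,(a+1)/K]$. At the point above, both $\varphi(y_1)$ and $\varphi(y_2)$ equal $\psi(b/K)\psi(\bar a/K)$. So $f(y)=\varphi(y_1)-\varphi(y_2)$ vanishes on the net. For large $m$ we have $\|f\|_1\ge C^{-1}$ and $\|f\|_{s,\infty}\le CN^{s/2}$. Hence $e_{s,p,q}\ge C^{-1}N^{-s/2}$ for all $s,p,q$.
\end{example}

\section{Discussion}\label{sec:5}

Higher-order QMC points were introduced into deep learning because they integrate the squared error accurately. That argument certifies only half of the available smoothness. We have shown that these training sets carry much more information. In $L^2$, almost all IPL point sets miss the optimal exponent $s$ by exactly $1/4$, however large $s$ is. They miss nothing in the uniform norm, or when the mixed derivatives are bounded. For this problem, polynomial lattices therefore behave quite differently from rank-1 lattices.

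The results have the following limitations.
\begin{itemize}
\item The estimates are asymptotic. We have not determined the factors $N^{o(1)}$. The thresholds on $m$ in the proofs are large, as is the order $\alpha$ needed in Proposition \ref{prop:adm}(i).
\item Corollary \ref{cor:dnn} covers every network that reaches a given, attainable value of the regularized loss. We do not bound the width required, and we do not analyze gradient descent.
\item The dimension-independent bound is proved for $p=q=2$ and for nets with random generating matrices. We have not proved it for IPL point sets of fixed order.
\item The lower bound with a small nonzero training error holds for all $(t,m,d)$-nets with $t=o(m)$. For exact data we need separation, so we do not exclude that exceptional nets with clustered points have a larger exponent.
\item We do not know whether the exponent $s-2^{-\alpha-1}$ for EPL training sets is sharp.
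\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{BDK} J. Baldeaux, J. Dick and P. Kritzer. On the approximation of smooth functions using generalized digital nets. \emph{J. Complexity} 25 (2009).
\bibitem{BG} H.-J. Bungartz and M. Griebel. Sparse grids. \emph{Acta Numer.} 13 (2004).
\bibitem{BKUV} G. Byrenheid, L. K\"ammerer, T. Ullrich and T. Volkmer. Tight error bounds for rank-1 lattice sampling in spaces of hybrid mixed smoothness. \emph{Numer. Math.} 136 (2017).
\bibitem{Dick} J. Dick. Walsh spaces containing smooth functions and quasi-Monte Carlo rules of arbitrary high order. \emph{SIAM J. Numer. Anal.} 46 (2008).
\bibitem{DGY} J. Dick, T. Goda and T. Yoshiki. Richardson extrapolation of polynomial lattice rules. \emph{SIAM J. Numer. Anal.} 57 (2019).
\bibitem{DKK} J. Dick, P. Kritzer and F. Y. Kuo. Approximation of functions using digital nets. In \emph{Monte Carlo and Quasi-Monte Carlo Methods 2006}, Springer, 2008.
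\bibitem{DKLNS} J. Dick, F. Y. Kuo, Q. T. Le Gia, D. Nuyens and Ch. Schwab. Higher order QMC Petrov--Galerkin discretization for affine parametric operator equations with random field inputs. \emph{SIAM J. Numer. Anal.} 52 (2014).
\bibitem{DP} J. Dick and F. Pillichshammer. \emph{Digital Nets and Sequences}. Cambridge University Press, 2010.
\bibitem{DD} J. Du and J. Dick. A deterministic multiple-shift lattice algorithm for function approximation in Korobov and half-period cosine spaces. arXiv:2604.01146, 2026.
\bibitem{Dung} D. D\~ung. Optimal sampling recovery of functions with mixed smoothness. arXiv:2612.06814, 2026.
\bibitem{Fine} N. J. Fine. On the Walsh functions. \emph{Trans. Amer. Math. Soc.} 65 (1949).
\bibitem{Kam} L. K\"ammerer. Multiple rank-1 lattices as sampling schemes for multivariate trigonometric polynomials. \emph{J. Fourier Anal. Appl.} 24 (2018).
\bibitem{KNU} B. K\"a{\ss}emodel, S. Neumayer and T. Ullrich. Sparse grids corrected by digital nets: optimal explicit sampling recovery of functions with bounded mixed derivative in $L_p$. arXiv:2612.04302, 2026.
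\bibitem{KKNS} A. Keller, F. Y. Kuo, D. Nuyens and I. H. Sloan. Regularity and tailored regularization of deep neural networks, with application to parametric PDEs in uncertainty quantification. Preprint, 2025.
\bibitem{KU} D. Krieg and M. Ullrich. Function values are enough for $L_2$-approximation. \emph{Found. Comput. Math.} 21 (2021).
\bibitem{LMRS} M. Longo, S. Mishra, T. K. Rusch and Ch. Schwab. Higher-order Quasi-Monte Carlo training of deep neural networks. arXiv:2009.02713, 2020.
\bibitem{MR} S. Mishra and T. K. Rusch. Enhancing accuracy of deep learning algorithms by training with low-discrepancy sequences. \emph{SIAM J. Numer. Anal.} 59 (2021).
\bibitem{Pinkus} A. Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numer.} 8 (1999).
\bibitem{YWP} Z. Ye, X. Wang and Z. Pan. Universal $L^2$-approximation using median digital-net algorithms. arXiv:2606.14264, 2026.
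\end{thebibliography}

\end{document}
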